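\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Average Treatment Effect Inference without Unconfoundedness\\ in Hierarchical Interaction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical interaction models are used in causal inference because deep neural networks (DNNs) learn them at dimension-free rates. We ask whether such a model for the potential outcomes can also replace the assumption of unconfoundedness. We allow hidden selection on outcome levels, rule out selection on gains, and assume no excluded instrument. Suppose there are $p$ covariates and the model is built from $s$-smooth functions of $p^*$ variables. If $p>\beta p^*/s$, the average treatment effect (ATE) is identified for almost every $\beta$-smooth propensity score, which may therefore be much smoother than the outcome. Up to logarithmic factors, a DNN recovers the conditional effect at rate $n^{-s/(2s+p^*)+\beta/(2\beta+p)}$. When $p^*\le2s$, a sequential balancing estimator recovers the ATE at rate $n^{-1/2+2\beta/(2\beta+p)}$, and its confidence interval is valid in finite samples for every propensity score. A lower bound shows that, in sufficiently rich models with $p^*\le 2s$, the minimax risk exceeds $n^{-1/2}$ by a factor $n^{\Theta(1/p)}$. The exponent lost to hidden confounding thus vanishes as the number of covariates grows.
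\end{abstract}

\section{Introduction}\label{sec:intro}

Inference on the average treatment effect (ATE) from observational data usually rests on two separate assumptions. Unconfoundedness identifies the effect, and a structural assumption on the regression function makes it estimable when there are many covariates. Du, Fan, Lv, Sun and Vossler \cite{Du} take as the second assumption the generalized hierarchical interaction model of \cite{BK}. The mean outcome $m(x,t)$, given $p$ covariates $x$ and a binary treatment $t$, is a composition of $s$-smooth functions of $p^*$ variables each. They show that a deep neural network (DNN) estimates the ATE at rate $n^{-s/(2s+p^*)}$ up to logarithms, and they obtain confidence intervals by sample splitting. Related theory is in \cite{FLM}. If $p^*<2s$, balancing weights reach the rate $n^{-1/2}$ with no model for the propensity score $e(x)$ \cite{HW}; see \cite{Gu} for general learners. All of these results assume unconfoundedness.

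As a device for their proofs, the authors of \cite{Du} interpolate $m$ linearly in $t$. They observe that the interpolated function satisfies
\begin{equation}\label{eq:graph}
\E[Y\mid X=x]=m(x,e(x)),
\end{equation}
and a footnote points out that this regression is defined only on the graph of $e$. Equation \eqref{eq:graph} does not require unconfoundedness. It holds whenever the error has mean zero given the covariates, however strongly the error depends on the treatment. This raises a question. \emph{Is a hierarchical function determined by its values on the graph of the propensity score, and if so, how accurately can the ATE be estimated from them?}

Smoothness alone cannot settle the matter. If $e$ is at least as smooth as $m$, then $m(x,t)+a\{t-e(x)\}$ is as smooth as $m$, agrees with it on the graph, and has a different ATE. Nor can one project the outcome model out of $e$, because the linear span of the hierarchical class is dense in $L^2$.

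We show that the answer is nevertheless positive for almost every $\beta$-smooth propensity score, provided that $\beta/p<s/p^*$. We then study two estimators. The first fits the network of \cite{BK,Du} with a different loss. It attains the dimension-free rate divided by the nonparametric rate $n^{-\beta/(2\beta+p)}$ for $e$. The second assigns balancing weights one unit at a time, using the treatments of neighboring units as instruments. For $p^*\le2s$ it attains the rate $n^{-1/2}$ divided by the square of that same quantity. In both cases, the harder the propensity score is to learn, the better the rate. We also prove that a polynomial loss relative to $n^{-1/2}$ is unavoidable.

Identification without exclusion restrictions has a long history. The closest results we know of are those of Gao and Wang \cite{GW} and Guo, Zheng and B\"uhlmann \cite{GZB}, who use the same conditional moment. The former take a parametric outcome model. The latter take a constant effect and a prespecified linear span of outcome functions that stays at positive $L^2$ distance from the treatment model. For the span of the hierarchical class this distance is zero for every $e$. Other approaches use index restrictions \cite{EJL}, orthogonality between direct and first-stage effects \cite{Kolesar}, variation in the error distribution \cite{Lewbel,TZ}, or an exposure that varies on a finer scale than the confounder \cite{Paciorek}. In our setting both the baseline and the effect are nonparametric, $m$ may be chosen adversarially after $e$, and $e$ may be the smoother of the two.

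Several of our tools are borrowed. The comparison of $\beta/p$ with $s/p^*$ is that of Vitushkin's theorem on Hilbert's thirteenth problem, in Kolmogorov's entropy form \cite{KT,Vitushkin}. The notion of ``almost every'' is prevalence \cite{HSY}, which was applied to instrumental variables in \cite{Andrews}. Our DNN loss is a version of the minimax criterion of \cite{Dikkala}. The balancing estimator combines leave-out instruments \cite{AIK}, Blackwell's approachability argument \cite{Blackwell} and chained exponential weights \cite{CL99}, and its interval allows for worst-case bias as in \cite{AK}. To our knowledge, the step that turns the unpredictability of $e$ into covariate balance is new.

Section \ref{sec:methods} gives the model and the two estimators, and Section \ref{sec:theory} states their properties and the lower bound. Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

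\subsection{Notation}

Let $\mathcal X=[0,1]^p$, let $\mu$ be the law of $X$, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. For a function $h$ on $\mathcal X\times\{0,1\}$, a real number $t$ and a function $a$ on $\mathcal X$, put
\[
\tau_h(x)=h(x,1)-h(x,0),\qquad h(x,t)=h(x,0)+t\,\tau_h(x),\qquad h[a](x)=h(x,a(x)).
\]
The norm $\|h\|_\infty$, nets, and covering numbers $\mathcal N(\epsilon,\cdot)$ refer to the supremum over $\mathcal X\times\{0,1\}$. The H\"older norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of the derivatives of that order. We write $\bar s=\max(s,1)$ and $r=p^*/s$. All model parameters, including $p$, are fixed as $n\to\infty$.

\section{ATE inference under hidden confounding}\label{sec:methods}

\subsection{Model setting}

We observe independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. Define $m(x,t)=\E[Y(t)\mid X=x]$ and $e(x)=\P(T=1\mid X=x)$. The conditional effect is $\tau_m$, and the ATE is $\tau=\E\,\tau_m(X)$. Our model is
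\begin{equation}\label{eq:model}
Y=m(X,T)+\varepsilon,\qquad \E[\varepsilon\mid X]=0 .
\end{equation}
Since $\E[Y-m(X,T)\mid X]=\mathrm{Cov}\{T,Y(1)-Y(0)\mid X\}$, model \eqref{eq:model} says only that treatment is conditionally uncorrelated with the individual gain. This follows from unconfoundedness. It also holds if $Y(t)=m(X,t)+\varepsilon$ for both $t$, whatever the dependence between $T$ and $\varepsilon$. Taking conditional expectations in \eqref{eq:model} gives \eqref{eq:graph}.

We use the function class of \cite{BK,Du}, with all bounds collected in one constant $R$.

\begin{definition}\label{def:class}
A function of $z=(x,t)$ has level $0$ if it equals $f(a_1^\top z,\dots,a_{p^*}^\top z)$, where $\|f\|_{C^s}\le R$ and each $a_j$ has Euclidean norm at most $R$. It has level $l\ge1$ if it equals $\sum_{k=1}^Kg_k(f_{1,k},\dots,f_{p^*,k})$, where $\|g_k\|_{C^{\bar s}}\le R$ and each $f_{j,k}$ has level $l-1$. The class $\M$ consists of the functions of level $l$, restricted to $\mathcal X\times\{0,1\}$.
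\end{definition}

The class $\M$ is symmetric, and its members are bounded by $F=KR$.

\begin{condition}\label{cond}
(i) Model \eqref{eq:model} holds with $m\in\M$ and $\E[\exp(\varepsilon^2/R^2)\mid X]\le2$. (ii) The law $\mu$ has a density on $\mathcal X$ that is bounded away from zero and infinity.
\end{condition}

We regard $\mu$ as fixed and unknown, and write $\mathcal P(e)$ for the set of laws that satisfy Condition \ref{cond} and have propensity score $e$. Both estimators use two independent samples $\D_1$ and $\D_2$ of size $n$, and a smoothness index $\beta>0$ for $e$.

\subsection{DNN estimate}

Let $\mathcal H$ be the class of sigmoid networks in Definition 1 of \cite{Du}, with $M=\lceil c_1n^{p^*/(2s+p^*)}\rceil$ and weights bounded by $n^{c_2}$, for sufficiently large constants $c_1,c_2$. We evaluate each network at $t=0,1$, truncate it to $[-F,F]$, and extend it linearly in $t$. From $\D_1$ we compute an estimate $\widehat e$ with values in $[0,1]$ such that
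\begin{equation}\label{eq:pilot}
\|\widehat e-e\|_\infty=O_P(\pi_n),\qquad \pi_n=(\log n/n)^{\beta/(2\beta+p)} .
\end{equation}
Truncated spline least squares has this property when $e\in C^\beta$ and Condition \ref{cond}(ii) holds \cite{CC}. We then set
\begin{equation}\label{eq:dnn}
\widehat m\in\arg\min_{h\in\mathcal H}\max_{g\in\mathcal H}Q_n(h,g),\qquad
Q_n(h,g)=\frac1n\sum_{i\in\D_2}\Big[\{Y_i-h(X_i,T_i)\}d(X_i)-\tfrac12d(X_i)^2\Big],
\end{equation}
where $d=(g-h)[\widehat e\,]$. The estimate $\widehat e$ enters only through the instrument $d$. Its slowly decaying error therefore does not bias the moment condition.

\subsection{Sequential balancing estimate}\label{sec:bal}

Ordinary balancing weights depend on the unit's own treatment, so under \eqref{eq:model} they are correlated with its error. We construct weights that avoid this. Assume that $n$ is a power of two, discarding at most half of the data. We use the first $N=\lfloor n/\log n\rfloor$ units of $\D_2$, indexed by $i=1,\dots,N$.

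\emph{Instruments.} Let $q=\lceil\beta\rceil-1$. Fix $\binom{p+q}{q}$ points in $(0,1)^p$ at which interpolation by polynomials of degree at most $q$ is uniquely solvable, and surround them by disjoint small cubes. By continuity, the cubes can be chosen so that interpolation at any one point from each cube is uniquely solvable, with Lebesgue constant on $\mathcal X$ at most some $C_Z\ge1$.

Partition $\mathcal X$ into cells of side $\eta=1/\lceil(n/\log^3n)^{1/p}\rceil$, and place a rescaled copy of the small cubes in every cell. For $i=1,\dots,N$ in turn, select the first unused unit of $\D_1$ from each small cube in the cell of $X_i$. Let $Z_i$ be the value at $X_i$ of the polynomial that interpolates the treatments of the selected units. If the selection is impossible, let $Z_i=0$. In all cases $|Z_i|\le C_Z$. For $\beta\le1$, $Z_i$ is the treatment of a single neighbor.

\emph{Weights.} Let $k^*=\lceil r^{-1}\log_2N\rceil$, and let $\mathcal N_k\subset\M$ be a minimal $2^{-k}$-net of $\M$. Put $\mathcal G_0=\mathcal N_0$ and
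\[
\mathcal G_k=\{g-g':g\in\mathcal N_k,\ g'\in\mathcal N_{k-1},\ \|g-g'\|_\infty\le3\cdot2^{-k}\},\qquad1\le k\le k^*.
\]
Let $\Lambda=(\log n)^5n^{2\beta/(2\beta+p)}$ and $\lambda_k=2^{k(1+r/2)}/(\Lambda\sqrt N)$. Once a weight $w_i$ has been chosen, the imbalance of a function $h$ at unit $i$ is
\[
L_i(h)=\tau_h(X_i)-w_i\,h(X_i,T_i).
\]
With the convention $0/0=0$, define recursively
\begin{equation}\label{eq:weights}
h_i=\sum_{k=0}^{k^*}\frac{\sum_{g\in\mathcal G_k}g\,\exp\{\lambda_k\sum_{i'<i}L_{i'}(g)\}}{\sum_{g\in\mathcal G_k}\exp\{\lambda_k\sum_{i'<i}L_{i'}(g)\}},
\qquad
w_i=\Lambda\,\frac{h_i(X_i,Z_i)}{|h_i(X_i,0)|+|\tau_{h_i}(X_i)|}.
\end{equation}
The function $h_i$ tracks the directions that are worst balanced so far. The estimate and its worst-case imbalance are
\begin{equation}\label{eq:bal}
\widehat\tau=\frac1N\sum_{i=1}^Nw_iY_i,\qquad B=\sup_{h\in\M}\Big|\frac1N\sum_{i=1}^NL_i(h)\Big| .
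\end{equation}
The quantity $B$ depends only on covariates and treatments.

\section{Identification and sampling properties of the two estimators}\label{sec:theory}

Some propensity scores must be excluded. If $e$ is itself hierarchical, as in Condition 4 of \cite{Du}, and $\M$ is rich enough to contain both $m$ and $m+a(t-e)$, then \eqref{eq:graph} cannot separate them. We now make precise the sense in which such scores are exceptional.

Fix a smooth function $\phi:\mathbb R^p\to[0,1]$ that equals one on $[0,1]^p$ and is supported in $(-1/2,3/2)^p$. With independent uniform signs $\xi_{jk}$, put
\begin{equation}\label{eq:probe}
\zeta(x)=\sum_{j\ge1}\sigma_j\sum_{k\in\{0,\dots,2^j-1\}^p}\xi_{jk}\,\phi(2^jx-k),\qquad\sigma_j=j^{-2}2^{-j\beta}.
\end{equation}
The $j$th term has $C^\beta$ norm $O(j^{-2})$, so $\zeta$ ranges over a compact subset of $C^\beta(\mathcal X)$.

\begin{definition}\label{def:ae}
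Let $\mathcal E_\beta=\{e\in C^\beta(\mathcal X):0<e<1\}$. A statement holds for almost every $e\in\mathcal E_\beta$ if the set $S\subset\mathcal E_\beta$ on which it fails satisfies $\P(e_0+\zeta\in S)=0$ for every $e_0\in C^\beta(\mathcal X)$.
\end{definition}

This is the notion of prevalence from \cite{HSY}, with an explicit transverse measure. Countable unions of exceptional sets are exceptional, and the complement of an exceptional set is dense in $\mathcal E_\beta$. The estimators do not use $e_0$ or $\phi$. None of the exceptional sets below depends on $m$ or on the law of the error.

\subsection{Identification}

\begin{proposition}\label{prop:id}
Assume Condition \ref{cond}(ii) and $\beta/p<s/p^*$. For almost every $e\in\mathcal E_\beta$ and every $0<\theta<(p-\beta r)/(p+2\beta)$, there is a constant $C$ such that
\[
\|\tau_m-\tau_{m'}\|_2\le C\,\|m[e]-m'[e]\|_2^{\theta}\qquad\text{for all }m,m'\in\M .
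\]
In particular, $m$ and $\tau$ are identified.
\end{proposition}

The condition does not involve $K$, $l$ or $R$, so the model may be arbitrarily large. If its size is limited relative to $p$, then Hilbert's argument of counting Taylor coefficients (see \cite{Vitushkin}) gives identification even within parametric families of analytic propensity scores.

\begin{proposition}\label{prop:poly}
Assume Condition \ref{cond}(ii). Let $N_\M$ be the total number of component functions $f$ and $g_k$ in the recursion of Definition \ref{def:class}. Let $k<s$ be a positive integer such that
\[
4N_\M\Big\{\binom{p^*+k}{k}+p^*p\Big\}+p<\binom{p+k}{k}.
\]
Then $m$ is identified when $e=1/\{1+\exp(-P)\}$, for Lebesgue-almost every polynomial $P$ of degree at most $k$.
\end{proposition}

For $s>3$ and large $p$, almost every cubic logit therefore identifies models with up to $cp^2$ components, where $c>0$ depends only on $p^*$. The rates below concern the setting of Proposition \ref{prop:id}.

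\subsection{Rate and asymptotic normality of the DNN estimator}

\begin{theorem}\label{thm:dnn}
Assume $\beta/p<s/p^*$, which is equivalent to
\[
\kappa_1:=\frac{s}{2s+p^*}-\frac{\beta}{2\beta+p}>0 .
\]
There is a constant $C$ such that, for almost every $e\in\mathcal E_\beta$ and every law in $\mathcal P(e)$, the estimator \eqref{eq:dnn} satisfies
$\|\tau_{\widehat m}-\tau_m\|_2=O_P\{(\log n)^Cn^{-\kappa_1}\}$.
\end{theorem}

The unbalanced sample splitting of \cite{Du} can now be applied.

\begin{corollary}\label{cor:clt}
In the setting of Theorem \ref{thm:dnn}, suppose that $\Var\{\tau_m(X)\}>0$. Let $\bar\tau$ and $\widehat\sigma^2$ be the sample mean and variance of $\tau_{\widehat m}(X)$ over an independent inference set of size $n'$. If $n=\lceil(n')^\gamma\rceil$ with $\gamma>1/(2\kappa_1)$, then $\sqrt{n'}(\bar\tau-\tau)/\widehat\sigma$ converges in distribution to $N(0,1)$.
\end{corollary}

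As $p\to\infty$, the bound $1/(2\kappa_1)$ decreases to $1+p^*/(2s)$, the bound in Theorems 1 and 2 of \cite{Du}. Every splitting exponent allowed there is thus allowed under hidden confounding once $p$ is large enough.

\subsection{Coverage and rate of the sequential balancing estimator}

Coverage requires no assumption on the propensity score. It holds even when $\tau$ is not identified.

\begin{theorem}\label{thm:cover}
Assume Condition \ref{cond}(i), with $\mu$ an arbitrary law on $\mathcal X$ and $e$ arbitrary. Let $v_n=(2F+C_ZR\Lambda)/\sqrt N$. Then $\E|\widehat\tau-\tau|\le\E B+v_n$, and for every $\alpha\in(0,1)$,
\[
\P\big(|\widehat\tau-\tau|\le B+\alpha^{-1/2}v_n\big)\ge1-\alpha .
\]
\end{theorem}

Our main result is that this interval is short for almost every propensity score.

\begin{theorem}\label{thm:bal}
Assume Condition \ref{cond}(ii), and let
\[
\kappa_2=\min\Big\{\frac12,\frac{s}{p^*}\Big\}-\frac{2\beta}{2\beta+p}.
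\]
For almost every $e\in\mathcal E_\beta$ we have $\E B+v_n=O\{(\log n)^8n^{-\kappa_2}\}$. Consequently,
\[
\sup_{\mathcal P(e)}\E|\widehat\tau-\tau|=O\{(\log n)^8n^{-\kappa_2}\}.
\]
\end{theorem}

The idea is as follows. The root of $t\mapsto h_i(X_i,t)$ is a forecast of $e(X_i)$ made from earlier data. If the forecast errs by about $\sigma$, then $h_i(X_i,Z_i)$ and $h_i(X_i,T_i)$ have nearly the same nonzero mean, and a weight of size $\sigma^{-2}$ makes the expected imbalance of $h_i$ nonpositive. For a typical $e$, no forecast can be much more accurate than $n^{-\beta/(2\beta+p)}$. The bias of $Z_i$ is of the smaller order $n^{-\beta/p}$, up to logarithms, and does not interfere.

When $p^*\le2s$, we have $\kappa_2>0$ exactly when $\beta<p/2$. This is the range in which the minimax rate for $e$ \cite{Stone} is slower than $n^{-1/4}$, so that Condition 3(iii) of \cite{Du} for doubly robust inference cannot be guaranteed.

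\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Assume Condition \ref{cond}(ii). Let $l\ge3$, and let $K$ and $R$ exceed constants that depend only on $p,p^*,s,\beta$. Put
\[
A=\bar s\,(\lceil p/p^*\rceil-1)+\bar s^2(1+2\beta),\qquad\kappa_3=\frac12-\frac{\beta}{2(A+\beta)}.
\]
For every $e\in\mathcal E_\beta$ there is $c>0$ such that every estimator $\widetilde\tau$ based on $n$ observations, even one that knows $e$ and $\mu$, satisfies
$\sup_{\mathcal P(e)}\P(|\widetilde\tau-\tau|\ge cn^{-\kappa_3})\ge1/4$.
\end{theorem}

For such models with $p^*\le2s$, Theorems \ref{thm:bal} and \ref{thm:lower} show that for almost every $e\in\mathcal E_\beta$ and all large $n$,
\begin{equation}\label{eq:price}
c\,n^{\frac{\beta}{2(A+\beta)}}\le\sqrt n\,\inf_{\widetilde\tau}\sup_{\mathcal P(e)}\E|\widetilde\tau-\tau|\le C(\log n)^8\,n^{\frac{2\beta}{2\beta+p}} .
\end{equation}
For fixed $s,p^*,\beta$, both exponents in \eqref{eq:price} are of order $1/p$. As an example, take $p=50$, $p^*=2$, $s=1$ and $\beta=2$. The minimax exponent then lies between $\kappa_2\approx0.426$ and $\kappa_3\approx0.468$. Proposition 1 of \cite{Du}, which assumes unconfoundedness, gives the exponent $1/4$.

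\section{Discussions}\label{sec:disc}

For almost every propensity score in sufficiently high dimension, the hierarchical model identifies the ATE under hidden confounding, and for $p^*\le2s$ it permits inference at nearly the parametric rate. An analyst need not assume that the actual score is typical. The interval of Theorem \ref{thm:cover} is valid regardless, and its length is known before any outcome is seen.

The outcome model now carries the burden of identification, so misspecification costs more. If $m$ is only within supremum distance $\epsilon$ of $\M$, decomposition \eqref{eq:decomp} below shows that $B$ should be enlarged by $(2+C_Z\Lambda)\epsilon$. Our constants depend on $p$, and the covariates must have a full-dimensional density. We make no claim that either estimator is computationally efficient, and we report no numerical study. The exact exponent in \eqref{eq:price} remains open, as does the optimal rate for $p^*>2s$.

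\appendix
\section{Proofs of main results}

Constants $c,C>0$ do not depend on $n$ and may differ between occurrences. We begin with two preliminary facts.

First,
\begin{equation}\label{eq:entropy}
\log\mathcal N(\epsilon,\M)\le C\epsilon^{-r},\qquad0<\epsilon\le1 .
\end{equation}
Indeed, there are finitely many component functions, each evaluated on a bounded subset of $\mathbb R^{p^*}$. On such a set a $C^s$ ball has entropy $O(\epsilon^{-p^*/s})$ \cite{KT}. Discretizing the vectors $a_j$ to accuracy $\epsilon^{1/\min(s,1)}$ adds $O(1+\log(1/\epsilon))$. The errors propagate linearly because the $g_k$ are Lipschitz.

Second, suppose that $e_0+\zeta\in\mathcal E_\beta$. Since \eqref{eq:probe} converges uniformly in $x$ and in the signs, there are $j_0$ and $\delta>0$ such that every realization with the same signs at levels $j\le j_0$ takes values in $[\delta,1-\delta]$. There are countably many choices of $j_0$ and of those signs. To prove a statement for almost every $e$, it therefore suffices to prove it almost surely in the following setting:
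\begin{equation}\label{eq:setting}
\begin{gathered}
e=e_0+\zeta,\quad\text{the signs at levels $j\le j_0$ are fixed and the others are random,}\\
\text{and every realization satisfies }\delta\le e\le1-\delta\text{ and }\|e\|_{C^\beta}\le C .
\end{gathered}
\end{equation}

\subsection{Proof of Proposition \ref{prop:id}}

\begin{lemma}\label{lem:small}
Assume \eqref{eq:setting} and Condition \ref{cond}(ii). Let $\mathcal G$ be a finite nonrandom set of functions with $\|h\|_\infty\le2F$. For $j>j_0$ and $u>0$, with probability at least $1-\exp(-u)$,
\[
\|\tau_h\|_2\le C\sigma_j^{-1}\|h[e]\|_2+C\{2^{-jp}(\log|\mathcal G|+u)\}^{1/2}\qquad\text{for all }h\in\mathcal G .
\]
\end{lemma}

\begin{proof}
Fix $h$ with $\|\tau_h\|_2>0$. Let $U_k=2^{-j}(k+[0,1]^p)$ and $a_k=\int_{U_k}\tau_h^2\,d\mu\le C2^{-jp}$. One of the $2^p$ residue classes of $k$ modulo $2$, say $I$, satisfies $a:=\sum_{k\in I}a_k\ge2^{-p}\|\tau_h\|_2^2$.

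Condition on all signs except $\xi_{jk}$, $k\in I$. For $k\in I$, the bump with index $k$ equals one on $U_k$, and the other bumps with indices in $I$ vanish there. Hence $h[e]=f_k+\sigma_j\xi_{jk}\tau_h$ on $U_k$ for a fixed function $f_k$. By the parallelogram identity, at least one value of $\xi_{jk}$ gives $\int_{U_k}h[e]^2d\mu\ge\sigma_j^2a_k$. Thus $\|h[e]\|_2^2\ge\sigma_j^2\sum_{k\in I}a_k\chi_k$ for independent Bernoulli$(1/2)$ variables $\chi_k$. Hoeffding's inequality yields
\[
\P\big(\|h[e]\|_2^2<\sigma_j^2a/4\big)\le\exp\Big(-\frac{a^2}{8\sum_{k\in I}a_k^2}\Big)\le\exp(-c2^{jp}\|\tau_h\|_2^2).
\]
Take a union bound over those $h$ with $c2^{jp}\|\tau_h\|_2^2\ge\log|\mathcal G|+u$. The remaining $h$ satisfy the claim through its second term.
\end{proof}

Let $\delta_j=2^{-j(p+2\beta)/(2+r)}$, so that $2^{-jp}\delta_j^{-r}=2^{2j\beta}\delta_j^2$. Apply Lemma \ref{lem:small} with $u=j$ to a minimal $\delta_j$-net of $\M-\M$. By \eqref{eq:entropy} and the Borel--Cantelli lemma, almost surely, for all large $j$ and all $h\in\M-\M$,
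\[
\|\tau_h\|_2\le Cj^22^{j\beta}(\|h[e]\|_2+\delta_j).
\]
We have $2^{j\beta}\delta_j=\delta_j^{(p-\beta r)/(p+2\beta)}$, and this exponent is positive. If $\|h[e]\|_2=0$, let $j\to\infty$. If $\|h[e]\|_2$ is small and positive, choose $j$ with $\delta_{j+1}<\|h[e]\|_2\le\delta_j$. For the remaining $h$ the inequality follows from boundedness. Finally, $e$ and $m[e]$ are determined by the observed law, and $m(\cdot,0)=m[e]-e\tau_m$. \qed

\subsection{Proof of Proposition \ref{prop:poly}}

Suppose that $h=m-m'\ne0$ and $h[e]=0$ almost everywhere. By continuity, $h(\cdot,0)=-e\tau_h$ and $h(\cdot,1)=(1-e)\tau_h$ everywhere. So $\tau_h(x_0)\ne0$ at some interior point $x_0$, and near $x_0$,
\[
P=\log\{-h(\cdot,0)/h(\cdot,1)\}.
\]
Consider any one of the four functions $m(\cdot,t)$ and $m'(\cdot,t)$, $t=0,1$. By the chain rule, its Taylor coefficients at $x_0$ up to order $k$ are fixed polynomials in at most $N_\M\{\binom{p^*+k}{k}+p^*p\}$ numbers. These numbers are the Taylor coefficients of the components at the relevant points and the first $p$ entries of the vectors $a_j$. Since $P$ equals its own Taylor polynomial, it is a fixed smooth function of these four lists and of $x_0$, on the open set where $h(x_0,0)h(x_0,1)<0$. This domain has dimension less than $\binom{p+k}{k}$, so its image is Lebesgue null. \qed

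\subsection{Proof of Theorem \ref{thm:dnn}}

Let $\rho_n=(\log n)^{3/2}n^{-s/(2s+p^*)}$. We use two results of \cite{BK}. Their Lemma 2 gives
\[
\log\mathcal N(1/n,\mathcal H)\le CM\log n\le Cn\rho_n^2 .
\]
Their Theorem 3, as applied in the proof of their Theorem 1, gives $\inf_{h\in\mathcal H}\int(h-m)^2d\nu\le C\rho_n^2$ for large $n$, for any $m\in\M$ and any probability measure $\nu$ on $\mathcal X\times\{0,1\}$. Truncation preserves both bounds. Taking $\nu$ to be the product of $\mu$ and a fair coin, we obtain $h^*\in\mathcal H$ with $\|(h^*-m)(\cdot,t)\|_2\le C\rho_n$ for $t=0,1$.

\emph{Step 1: stability.} Work in \eqref{eq:setting}. Let $j=j_n$ be the largest integer with $\sigma_j\ge\pi_n\log n$. Then $2^{-j\beta}\le C\pi_n\log^3n$, so $n2^{-jp}\le(\log n)^Cn^{2\beta/(2\beta+p)}$ for large $n$. Apply Lemma \ref{lem:small} with $u=2\log n$ to the differences of elements of a minimal $1/n$-net of $\mathcal H$. By the Borel--Cantelli lemma, almost surely, for all large $n$ and all $f\in\mathcal H-\mathcal H$,
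\begin{equation}\label{eq:stab}
\|\tau_f\|_2\le\frac{C\|f[e]\|_2}{\pi_n\log n}+(\log n)^Cn^{-\kappa_1}.
\end{equation}
Fix an $e$ with this property and a law in $\mathcal P(e)$.

\emph{Step 2: concentration.} Condition on $\D_1$. By \eqref{eq:model}, the mean of $Q_n(h,g)$ is
\[
Q(h,g)=\langle(m-h)[e],d\rangle-\tfrac12\|d\|_2^2,\qquad d=(g-h)[\widehat e\,].
\]
Each summand of $Q_n$ is at most $(|\varepsilon_i|+3F)|d(X_i)|$ in absolute value, and $|d|\le2F$. Its $k$th absolute moment is therefore at most $k!\,C^k\|d\|_2^2$ for $k\ge2$. By Bernstein's inequality, $|Q_n-Q|\le C(\|d\|_2\sqrt{u/n}+u/n)$ with probability at least $1-2\exp(-u)$. Take $u$ to be a large multiple of $n\rho_n^2$, and apply a union bound over pairs from the net. Passing from the net to $\mathcal H$ costs at most $Cn^{-1}(1+n^{-1}\sum_i|\varepsilon_i|)$. Hence, with probability tending to one,
\begin{equation}\label{eq:conc}
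|Q_n(h,g)-Q(h,g)|\le\tfrac14\|d\|_2^2+C\rho_n^2\qquad\text{for all }h,g\in\mathcal H .
\end{equation}

\emph{Step 3: conclusion.} On the event \eqref{eq:conc}, for every $g$,
\[
Q_n(h^*,g)\le C\rho_n\|d\|_2-\tfrac14\|d\|_2^2+C\rho_n^2\le C\rho_n^2 .
\]
The definition of $\widehat m$ then gives $Q_n(\widehat m,h^*)\le C\rho_n^2$. Put $f=h^*-\widehat m$ and $d=f[\widehat e\,]$. Since $(m-\widehat m)[e]=d+(e-\widehat e)\tau_f+(m-h^*)[e]$, a second use of \eqref{eq:conc} yields
\[
\tfrac14\|d\|_2^2-\|d\|_2\big(\|\widehat e-e\|_\infty\|\tau_f\|_2+C\rho_n\big)\le C\rho_n^2 .
\]
Therefore $\|f[e]\|_2\le C\rho_n+C\|\widehat e-e\|_\infty\|\tau_f\|_2$. Substitute this into \eqref{eq:stab}. By \eqref{eq:pilot}, the coefficient of $\|\tau_f\|_2$ on the right is $o_P(1)$, so that term can be absorbed on the left. The remaining terms are at most $(\log n)^Cn^{-\kappa_1}$, and $\|\tau_{h^*}-\tau_m\|_2\le C\rho_n$. \qed

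\subsection{Proof of Corollary \ref{cor:clt}}

Theorem \ref{thm:dnn} gives $\|\tau_{\widehat m}-\tau_m\|_2^2=o_P(1/n')$. By Markov's inequality given $\D_1$ and $\D_2$, the average of $(\tau_{\widehat m}-\tau_m)^2$ over the inference set is also $o_P(1/n')$. Replacing $\tau_{\widehat m}$ by $\tau_m$ thus changes both $\bar\tau$ and $\widehat\sigma$ by $o_P(1/\sqrt{n'})$. The central limit theorem and Slutsky's lemma finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:cover}}

By \eqref{eq:model} and the definition of $L_i$,
\begin{equation}\label{eq:decomp}
\widehat\tau-\tau=-\frac1N\sum_{i=1}^NL_i(m)+\frac1N\sum_{i=1}^N\{\tau_m(X_i)-\tau\}+\frac1N\sum_{i=1}^Nw_i\varepsilon_i .
\end{equation}
The first term is at most $B$ in absolute value. The second has root mean square at most $2F/\sqrt N$.

The weight $w_i$ is a function of the covariates of both samples, the treatments in $\D_1$, and $T_1,\dots,T_{i-1}$. Given these variables and $\varepsilon_1,\dots,\varepsilon_{i-1}$, the error $\varepsilon_i$ has mean $\E[\varepsilon_i\mid X_i]=0$ and second moment at most $R^2$. The $w_i\varepsilon_i$ are therefore martingale differences. Since $|w_i|\le C_Z\Lambda$, the third term has root mean square at most $C_ZR\Lambda/\sqrt N$. The last two terms together have root mean square at most $v_n$, and the claims follow from the Cauchy--Schwarz and Chebyshev inequalities. \qed

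\subsection{Proof of Theorem \ref{thm:bal}}

\emph{Step 1: a deterministic bound on $B$.} Let $h_{i,k}$ be the $k$th summand of $h_i$ in \eqref{eq:weights}. For $g\in\mathcal G_k$ we have $|L_i(g)|\le C\Lambda2^{-k}$, and $\log|\mathcal G_k|\le C2^{kr}$ by \eqref{eq:entropy}. The regret bound for exponential weights \cite[Theorem 2.2]{CL06} holds for every sequence of gains. As $L_i$ is linear, it gives
\[
\max_{g\in\mathcal G_k}\sum_iL_i(g)-\sum_iL_i(h_{i,k})\le\frac{\log|\mathcal G_k|}{\lambda_k}+\frac{\lambda_kN(C\Lambda2^{-k})^2}{2}\le C\Lambda\sqrt N\,2^{k(r/2-1)} .
\]
By telescoping along the nets, every $h\in\M$ is within $2^{-k^*}\le N^{-1/r}$ of a sum $\sum_{k=0}^{k^*}g_k$ with $g_k\in\mathcal G_k$. Summing over $k$ and using the symmetry of $\M$, we obtain
\begin{equation}\label{eq:regret}
0\le B\le\frac1N\sum_{i=1}^NL_i(h_i)+C\Lambda N^{-\min(1/2,1/r)}\log n .
\end{equation}

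In Steps 2--4 we work in \eqref{eq:setting}, so probabilities are taken over both the signs and the data, and we assume that $n$ is large. Let $j$ be the least integer with $2^{j(2\beta+p)}\ge n$, and put $\sigma=\sigma_j$. Then $\sigma\asymp(\log n)^{-2}n^{-\beta/(2\beta+p)}$, so
\begin{equation}\label{eq:scales}
\eta^\beta=o(\sigma),\qquad\Lambda\sigma^2\to\infty .
\end{equation}

\emph{Step 2: the covariates.} Let $\Omega$ be the event that all selections in Section \ref{sec:bal} succeed and that the support of each level-$j$ bump contains at most $C2^{2j\beta}$ of the $2n$ covariate points. This event depends only on the covariates. Each small cube receives on average at least $c\log^3n$ units of $\D_1$. Each cell receives on average at most $C\log^2n$ of the $N$ units. Each bump support receives on average $O(n2^{-jp})=O(2^{2j\beta})$ points. Chernoff's bound and a union bound give $\P(\Omega^c)\le1/n$.

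Fix covariates in $\Omega$. They are independent of the signs. Let $\mathcal F_i$ be generated by $(Z_{i'},T_{i'})$, $i'<i$, so that $h_i$ is $\mathcal F_i$-measurable. No unit of $\D_1$ is used twice. Hence, given $\mathcal F_i$ and the signs, $T_i$ and $Z_i$ are independent with means $e(X_i)$ and $e(X_i)+b_i$, where $b_i$ is the error at $X_i$ in interpolating $e$. The interpolation reproduces the Taylor polynomial of $e$ of degree $q$ and has Lebesgue constant at most $C_Z$. Therefore $|b_i|\le C\eta^\beta$, and $b_i^2\le\sigma^2/8$ by \eqref{eq:scales}.

\emph{Step 3: the propensity score cannot be forecast.} Let $V_i=\Var\{e(X_i)\mid\mathcal F_i\}$. We claim that
\begin{equation}\label{eq:post}
\P(V_i<\sigma^2/4)\le1/n .
\end{equation}
Choose $k$ with $X_i\in2^{-j}(k+[0,1]^p)$, and write $\xi=\xi_{jk}$. Let $\mathcal A\supset\mathcal F_i$ be generated by all $2n$ treatments and all signs other than $\xi$. Then $e(X_i)-\sigma\xi$ is $\mathcal A$-measurable. Let $S$ be the log-likelihood ratio of the treatments for $\xi=1$ against $\xi=-1$, given the other signs. By Bayes' rule,
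\[
\Var\{e(X_i)\mid\mathcal A\}=\frac{\sigma^2}{\cosh^2(S/2)}\ge\frac{\sigma^2}{2}\,\mathbf 1\{|S|\le1\}.
\]
Given all signs, $S$ is a sum of at most $C2^{2j\beta}$ independent terms. Since $\delta\le e\le1-\delta$, each term is at most $C\sigma$ in absolute value. Its mean is, up to sign, a Bernoulli Kullback--Leibler divergence, which is at most $C\sigma^2$. As $2^{2j\beta}\sigma^2=j^{-4}$, the mean of $S$ lies in $[-1/2,1/2]$, and Hoeffding's inequality gives $\P(|S|>1)\le2\exp(-cj^4)$.

By the law of total variance, $V_i\ge(\sigma^2/2)\P(|S|\le1\mid\mathcal F_i)$. Markov's inequality then gives $\P(V_i<\sigma^2/4)\le4\exp(-cj^4)$. Since $j\asymp\log n$, this proves \eqref{eq:post}.

\emph{Step 4: the expected imbalance.} Put $u=h_i(X_i,0)$, $v=\tau_{h_i}(X_i)$ and $y=u+e(X_i)v$. By Step 2, the mean of $(u+Z_iv)(u+T_iv)$ given $\mathcal F_i$ and the signs is
\[
y^2+b_ivy\ge\tfrac12(y^2-b_i^2v^2).
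\]
With $\bar e=\E[e(X_i)\mid\mathcal F_i]\in[0,1]$, we have $\E[y^2\mid\mathcal F_i]=(u+\bar ev)^2+V_iv^2$. Also
\[
(|u|+|v|)^2\le(|u+\bar ev|+2|v|)^2\le5\{(u+\bar ev)^2+v^2\}.
\]
On the event $V_i\ge\sigma^2/4$, it follows that
\[
\E[(u+Z_iv)(u+T_iv)\mid\mathcal F_i]\ge\frac12\Big\{(u+\bar ev)^2+\frac{\sigma^2v^2}{8}\Big\}\ge\frac{\sigma^2}{80}(|u|+|v|)^2 .
\]
On that event, \eqref{eq:weights} and \eqref{eq:scales} give
\[
\E[L_i(h_i)\mid\mathcal F_i]\le v-\frac{\Lambda\sigma^2}{80}(|u|+|v|)\le0 ,
\]
including the case $u=v=0$. We always have $|L_i(h_i)|\le C\Lambda$, because $\|h_i\|_\infty\le C\sum_k2^{-k}$. Integrating over the covariates and using $\P(\Omega^c)\le1/n$ and \eqref{eq:post}, we obtain $\E L_i(h_i)\le C\Lambda/n$.

\emph{Step 5: almost every $e$.} By \eqref{eq:regret} and Step 4, $\E B\le C(\log n)^{13/2}n^{-\kappa_2}$. The nonnegative series
\[
\sum_{n=4,8,16,\dots}(\log n)^{-8}n^{\kappa_2}\,\E[B\mid e]
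\]
thus has finite expectation, so its terms are almost surely bounded. Moreover, $v_n=O\{(\log n)^{11/2}n^{-\kappa_2}\}$. The law of $B$ is the same throughout $\mathcal P(e)$, so Theorem \ref{thm:cover} gives the uniform risk bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We approximate a small multiple of $e$ by a hierarchical function. The construction encodes the cells of a grid by digits, as in Kolmogorov's superposition theorem \cite{Kolmogorov}.

\emph{Step 1: encoding.} Let $J\ge2$ be an integer, and put $\omega=J^{-2\beta}/4$, $\vartheta=(\omega/J)^{\bar s}$ and $D=\lceil p/p^*\rceil$. For $k\in\{0,\dots,J-1\}^p$, let
\[
U_k=\prod_{i=1}^p\big[(k_i+\omega)/J,\ (k_i+1-\omega)/J\big].
\]
The complement of $\bigcup_kU_k$ has $\mu$-measure at most $C\omega$. Let $\psi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and define
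\[
\Psi(y)=\vartheta\sum_{b=1}^{J-1}\psi\{(Jy-b)/\omega\}.
\]
Then $\Psi(x_i)=\vartheta k_i$ on $U_k$. Also $\|\Psi\|_{C^{\bar s}}\le C$, because $\vartheta J\le1$ and the transitions have disjoint supports.

Split the coordinates into $p^*$ groups of size at most $D$. To a group $\{i_0,i_1,\dots\}$ assign the function $\sum_bJ^{-b}\Psi(x_{i_b})$, and let $\Phi:\mathcal X\to\mathbb R^{p^*}$ collect these functions. The map $\Phi$ is constant on each $U_k$. By uniqueness of finite base-$J$ expansions, its values on distinct $U_k$ are at least $\varrho=\vartheta J^{1-D}$ apart.

\emph{Step 2: approximation.} Let $\sum_{|\nu|\le q}c_{k\nu}x^\nu$ be the Taylor polynomial of $e$ of degree $q=\lceil\beta\rceil-1$ at the center of $U_k$. Its coefficients are bounded uniformly in $k$ and $J$, and it is within $CJ^{-\beta}$ of $e$ on $U_k$. Put $a=c_0\varrho^{\bar s}\asymp J^{-A}$.

Let $G_\nu$ be a sum of rescaled copies of a fixed smooth bump, with radius $\varrho/3$, centers $\Phi(U_k)$ and heights $ac_{k\nu}$. The supports are disjoint. Hence $|G_\nu|\le Ca$, and $\|G_\nu\|_{C^{\bar s}}\le1$ if $c_0\in(0,1]$ is small enough, depending on $e$. The function $f(x)=\sum_{|\nu|\le q}x^\nu G_\nu(\Phi(x))$ satisfies
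\begin{equation}\label{eq:approx}
\|f-ae\|_2\le Ca(J^{-\beta}+\omega^{1/2})\le CJ^{-A-\beta}.
\end{equation}

We check that $m_1(x,t)=at-f(x)$ lies in $\M$. Identity and power maps are admissible components once they are cut off smoothly outside the bounded ranges on which they are used. Each coordinate of $\Phi$ has level $1$. So does each monomial, being a linear combination of powers of affine forms. Hence $G_\nu(\Phi)\pm x^\nu$ has level $2$, and
\[
m_1=at-\frac14\sum_{|\nu|\le q}\Big[\{G_\nu(\Phi)+x^\nu\}^2-\{G_\nu(\Phi)-x^\nu\}^2\Big]
\]
has level $3$. Identity components raise levels where needed. The required $K$ and $R$ do not depend on $J$ or $e$.

\emph{Step 3: two hypotheses.} Let $(X,T)$ have the law determined by $\mu$ and $e$, and let $W$ be an independent standard normal variable. Set $Y(t)=m(X,t)+\varepsilon$, where either
\[
m=0,\quad\varepsilon=W,\qquad\text{or}\qquad m=m_1,\quad\varepsilon=a\{e(X)-T\}+W .
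\]
Both laws belong to $\mathcal P(e)$ for large $R$, and their ATEs are $0$ and $a$. The observed outcome is $W$ under the first law and $ae(X)-f(X)+W$ under the second. The Kullback--Leibler divergence between the two samples is therefore $n\|f-ae\|_2^2/2$.

Take $J=\lceil C_1n^{1/(2A+2\beta)}\rceil$ with $C_1$ large. By \eqref{eq:approx} the divergence is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Any estimator then errs by at least $a/2$ with probability at least $1/4$ under one of the two laws. Since $a\asymp n^{-A/(2A+2\beta)}=n^{-\kappa_3}$, the theorem follows. \qed

\end{document}
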